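# Nonlinear Extraction of Singularly Mixed Source Signals: Sharp Rank Conditions for Almost All Gains

Claude

*Autonomous unpublished manuscript*

**Abstract**—A source can be extracted linearly from a singular mixture exactly when deleting its column lowers the rank of the mixing matrix. This paper extends that criterion to all measurable extractors. The mixing matrix is arbitrary and fixed, the sources are independent and possess local dimensions, and the results hold for almost all source gains. The dimensions and column ranks determine two nested submatrices. A source, or a prescribed mixture of sources, is recovered exactly when the rank condition holds on the larger submatrix. Every extractor fails almost surely when the condition fails on the smaller one. For given dimensions, the two conditions are necessary and sufficient for extractability under all source laws and under some source law, respectively. On the larger submatrix, the condition also gives stability to small noise, and consistent blind extraction for a compact class of instantaneous mixtures of bounded sources with nonproportional columns.

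**Index Terms**—Blind extraction, extractability, local dimension, polymatroid, singular matrix, stability.

## I. INTRODUCTION

Blind extraction aims to recover selected source signals from observed mixtures. When the mixing matrix is singular, it cannot be inverted, and the first question is which sources the observations still determine.

Consider the model

$$x=\sum_{i=1}^n A_iz_i=Az,\qquad z_i=G_is_i,\qquad y=Cz. \tag{1}$$

The sources $s_i\in\mathbb R^T$ are independent, $A=[A_1,\dots,A_n]$ consists of arbitrary real $m\times T$ blocks, and $G=\operatorname{diag}(G_1,\dots,G_n)$ consists of $T\times T$ gains. The matrix $C=[C_1,\dots,C_n]$ specifies the desired signal $y$, which may be one source or a mixture. For $T=1$, this is the usual instantaneous model with the source amplitudes written explicitly. For $T>1$, it covers finite blocks of instantaneous or convolutive mixtures, and $G_i$ is the dictionary of the $i$th source.

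For $T=1$ and square $A$, Li, Wang, and Zurada [1, Theorem 1 and Corollary 1] proved that their linear network can extract a source if and only if deleting some column lowers the rank of $A$ by one. They also treated mixtures of sources [1, Theorem 2]. Related conditions are known for groups of sources [2], rectangular matrices [3], and convolutive channels [4]. All of these concern linear extractors. The identifiability theorems in [5]–[7] determine the mixing matrix or the source laws, but in the singular case they do not recover the source values.

Nonlinear methods can do better for sparse sources [8]. More generally, a generic matrix with $m$ rows almost surely preserves a random vector of dimension less than $m$ [9]–[12]. This fails above dimension $m$ [13, Proposition 1.4], by the slicing theorem in [14]. Those theorems concern recovery of the whole vector, and they do not allow an arbitrary prescribed pattern of dependence among the blocks of $A$.

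Two earlier works are closest to this one. López and Moreira [15] studied a fixed matrix with generic scalings and rotations of the sources. They showed that the minimum in (5) below gives the dimension of the image of a product of suitably regular sets. That dimension does not by itself decide extractability, as Example 2 shows. Motahari and Khandani [16] found the largest decodable set of users of a noisy channel with random codebooks by submodular minimization. The criterion below is an analog of theirs for uncoded real signals.

This paper shows that the rank condition of [1], applied to suitable submatrices, governs all extractors. For sources with densities, it reduces to the condition of [1]. For other sources, exact extraction can be possible even when no source is linearly extractable and the total source dimension exceeds the rank of $A$.

Section II defines the extractor, and Section III proves the extractability theorems. Section IV gives a blind procedure, whose stability and consistency are established in Section V. Examples and conclusions follow in Sections VI and VII.

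## II. EXTRACTION MODEL

Let $\mu_i$ be the law of $s_i$, let $\mu$ be the product law, and let $B(u,t)$ denote a closed Euclidean ball. We assume that the *local dimensions*

$$D_i=\lim_{t\to0}\frac{\log\mu_i(B(s_i,t))}{\log t} \tag{2}$$

exist almost surely. The vector $D=(D_1,\dots,D_n)$ may be random. The assumption covers discrete sources ($D_i=0$), sources with densities ($D_i=T$), their probabilistic mixtures, and self-similar sources [18].

By the differentiation theorem [17, Theorem 2.12], a probability measure $\nu$ on a $k$-dimensional space satisfies

$$\liminf_{t\to0}t^{-k}\nu(B(u,t))>0\quad\text{for }\nu\text{-almost every }u. \tag{3}$$

In particular, $0\le D_i\le T$.

An *extractor* is any Borel function of $x$. Like the weights in the existence theorems of [1], it may depend on the model. Section IV removes this dependence.

Let $s'$ be an independent copy of $s$, and put $x'=AGs'$ and $y'=CGs'$. Define the local median

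$$\psi_\delta(\xi)=\operatorname{median}\big(y'\ \big|\ |x'-\xi|\le2\delta\big),\qquad \varphi_0(\xi)=\lim_{k\to\infty}\psi_{1/k}(\xi). \tag{4}$$

The lower median is taken in each coordinate, and undefined values are set to zero. Both functions are Borel.

"Almost every $G$" refers to Lebesgue measure on the entries of the $G_i$. Equivalently, these entries may be taken independent standard Gaussian, which we call *random gains*. The letter $K$ denotes constants that do not depend on the scales tending to zero.

## III. EXTRACTABILITY ANALYSIS

For $S\subseteq[n]=\{1,\dots,n\}$, let $A_S$ and $C_S$ consist of the blocks indexed by $S$. Write $r(S)=\operatorname{rank}A_S$ and $d(S)=\sum_{i\in S}d_i$. For $d\ge0$, set

$$h_d(S)=r(S)+d(S^c),\qquad \rho(d)=\min_S h_d(S). \tag{5}$$

The function $h_d$ is submodular, so its minimizers are closed under union and intersection. Denote the smallest by $F^-(d)$ and the largest by $F^+(d)$. They coincide unless $d$ lies on one of finitely many hyperplanes. For rational data, they can be computed in polynomial time [20, Ch. 45].

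**Extractability Condition:** The condition holds *on $S$* if

$$\operatorname{rank}\begin{bmatrix}A_S\\ C_S\end{bmatrix}=\operatorname{rank}A_S. \tag{6}$$

Equivalently, $C_S=WA_S$ for some matrix $W$. The condition holds on the empty set and passes to subsets. For $y=z_j$, it says that either $j\notin S$ or $r(S)=r(S\setminus\{j\})+T$.

We use two facts of Edmonds [19], [20, Ch. 44] about the polymatroid

$$\mathcal P(A)=\{b\in\mathbb R_+^n:\ b(S)\le r(S)\text{ for all }S\}.$$

First,

$$\max\{b([n]):\ b\in\mathcal P(A),\ b\le d\}=\rho(d). \tag{7}$$

Second, each vertex is obtained by ordering some of the indices, assigning them the successive increments of $r$, and assigning zero to the others. Thus each vertex counts the columns that some linearly independent set of columns takes from each block.

The first lemma adapts the weighting argument of [15].

**Lemma 1:** Let $w_i\sim N(0,t_i^2I_T)$ be independent, and let $b\in\mathcal P(A)$. Then, with $\delta/0=\infty$ and $K$ depending only on $A$,

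$$\Pr(|Aw|\le\delta)\le K\prod_i\min(1,\delta/t_i)^{b_i}. \tag{8}$$

*Proof:* Suppose that $b$ is a vertex, and choose a corresponding independent set of columns. Condition on the coordinates of $w$ outside this set. The event then confines each remaining coordinate to an interval of length $K\delta$. For a coordinate in block $i$, this has probability at most $K\min(1,\delta/t_i)$, and multiplication gives (8). A general $b$ is a convex combination of vertices, so (8) follows by taking the weighted geometric mean of their bounds. ∎

The next lemma shows that most source vectors consistent with $x$ are close to $s$ outside $F^+(D)$. For given $s$ and $G$, define

$$V_\delta=\{s':|AG(s'-s)|\le\delta\},$$

$$U_{\delta,\varepsilon}=\{s'\in V_{3\delta}:\ |s'_j-s_j|>\delta^{1-\varepsilon}\text{ for some }j\notin F^+(D)\}.$$

**Lemma 2:** For almost every $G$, the following hold almost surely, for all $\eta>0$ and $\varepsilon\in(0,1)$:

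$$\mu(V_\delta)\ge\delta^{\rho(D)+\eta}\ \text{ for small }\delta,\qquad \lim_{\delta\to0}\frac{\mu(U_{\delta,\varepsilon})}{\mu(V_\delta)}=0. \tag{9}$$

*Proof:* The law $\nu_S$ of $A_Sz_S$ is carried by a space of dimension $r(S)$. By independence,

$$\mu(V_\delta)\ge\nu_S(B(A_Sz_S,\delta/2))\prod_{i\notin S}\mu_i(B(s_i,\delta/K)).$$

Apply (2) and (3) for each of the finitely many sets $S$, and then take $S=F^+(D)$. This proves the first assertion.

Now fix $s$ at which (2) exists, and write $d$ for the value of $D$. Fix $j\notin F^+(d)$ and a rational $\varepsilon\in(0,1)$. No minimizer contains $j$, so $\rho(d+\gamma e_j)=\rho(d)+\gamma$ for some $\gamma>0$, where $e_j$ is the $j$th unit vector. By (7), there is $b\in\mathcal P(A)$ with $b\le d+\gamma e_j$ and $b([n])=\rho(d)+\gamma$. Replacing $b_j$ by $\min(b_j,d_j)$ must reduce this sum to at most $\rho(d)$, again by (7). Hence

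$$b_j=d_j+\gamma,\qquad d_j+\sum_{i\ne j}b_i=\rho(d). \tag{10}$$

For $0\le a\le d_i$ and $0<t\le1$, (2) gives $\mu_i(B(s_i,t))\le Kt^{a-\eta}$. Summation over dyadic shells yields, for $\beta\ge a$,

$$\int_{|v-s_i|>t}|v-s_i|^{-\beta}\,d\mu_i(v)\le Kt^{a-\beta-\eta}. \tag{11}$$

For $i\ne j$, the choice $a=\beta=b_i$ and $t=\delta$ therefore gives

$$\int\min(1,\delta/|v-s_i|)^{b_i}\,d\mu_i(v)\le K\delta^{b_i-\eta}.$$

For $\delta=2^{-k}$, put

$$H_k=\mu\{s'\in V_{6\delta}:\ |s'_j-s_j|>(\delta/2)^{1-\varepsilon}\}.$$

For fixed $s'$ and random gains, the vectors $G_i(s_i'-s_i)$ are independent with laws $N(0,|s_i'-s_i|^2I_T)$. Apply Lemma 1 and integrate over $s'$. In the $j$th factor, use (11) with $a=d_j$ and $\beta=b_j$. By (10),

$$\mathbb E_GH_k\le K\delta^{d_j+\gamma-(1-\varepsilon)(\gamma+\eta)}\prod_{i\ne j}\delta^{b_i-\eta}\le K\delta^{\rho(d)+\varepsilon\gamma-n\eta}.$$

Choose $n\eta=\varepsilon\gamma/4$. Markov's inequality and the Borel–Cantelli lemma show that, for almost every $G$, eventually $H_k\le\delta^{\rho(d)+\varepsilon\gamma/2}$. In particular,

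$$\limsup_k k^{-1}\log_2H_k<-\rho(d).$$

By Fubini's theorem, for almost every $G$ this holds for almost every $s$, simultaneously for all $j\notin F^+(D)$ and all rational $\varepsilon$. For $2^{-k-1}\le\delta\le2^{-k}$, the sum of the $H_k$ over $j$ bounds $\mu(U_{\delta,\varepsilon})$. The first assertion, with $\eta$ sufficiently small, now gives the second. It extends to real $\varepsilon$ by monotonicity. ∎

The converse uses an energy argument of the kind found in slicing theorems [14], [17, Ch. 10].

**Lemma 3:** Suppose that (6) fails on $F$, and let $b\in\mathcal P(A_F)$ satisfy $b(F)=r(F)$. Suppose that each $s_i$, $i\in F$, is of one of two types:

(a) it has a bounded density with bounded support;

(b) it has no atoms, and $\mathbb E|s_i-s_i'|^{-b_i}<\infty$.

Then, for almost every $G$, every extractor $\varphi$ satisfies $\Pr(\varphi(x)=y)=0$. If all these sources are of type (a), this holds for every invertible $G$.

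*Proof:* Conditioning on the sources outside $F$ only translates $x$ and $y$. We may therefore assume $F=[n]$. Put $r=\operatorname{rank}A$ and $w=G(s-s')$, and define the Borel function

$$\Lambda(G,\tau)=\liminf_{k\to\infty}2^{kr}\Pr\big(|Aw|\le2^{-k},\ |Cw|\le\tau\ \big|\ G\big).$$

For type (a), fix invertible gains and set $t_i=1$. For type (b), take random gains and set $t_i=|s_i-s_i'|$, which is almost surely positive. Given $t$, the $w_i$ are independent, and the law of each is at most a constant multiple of $N(0,t_i^2I_T)$. We claim that

$$\delta^{-r}\Pr\big(|Aw|\le\delta,\ |Cw|\le\tau\ \big|\ t\big)\le K\min\Big\{\prod_it_i^{-b_i},\ \tau\big(\min_it_i\big)^{-r-1}\Big\}. \tag{12}$$

The first bound follows from Lemma 1. For the second, take $r$ independent rows of $A$ and a row of $C$ outside their span. These $r+1$ linear forms in $w$ have joint density at most $K(\min_it_i)^{-r-1}$, and the event confines them to a box of volume $(2\delta)^r2\tau$.

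The first term in the minimum is integrable, and the second tends to zero with $\tau$. Fatou's lemma and dominated convergence give $\mathbb E_G\Lambda(G,\tau)\to0$. Since $\Lambda$ is monotone in $\tau$,

$$\lim_{\tau\to0}\Lambda(G,\tau)=0 \tag{13}$$

for almost all gains of type (b). By Fubini's theorem, (13) holds for almost every $G$. If type (b) is absent, it holds for every invertible $G$.

Fix $G$ satisfying (13), and suppose that some $\varphi$ succeeds with positive probability. There is then a compact set $L$ with $\mu(L)>0$ on which $\varphi(AGs)=CGs$. For $s,s'\in L$, the equality $Aw=0$ implies $Cw=0$. By compactness, for each $\tau>0$ and all small $\delta$, the inequality $|Aw|\le\delta$ implies $|Cw|\le\tau$ on $L\times L$.

Partition the bounded set $AGL$ into at most $K\delta^{-r}$ cells of diameter at most $\delta$. By the Cauchy–Schwarz inequality, the probability that $s,s'\in L$ have images in the same cell is at least $\mu(L)^2\delta^r/K$. Thus $\Lambda(G,\tau)\ge\mu(L)^2/K$ for every $\tau$, contradicting (13). ∎

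**Theorem 1:** Let $A$ and $C$ be arbitrary, and let the sources be independent with local dimensions $D$. For almost every $G$, the following hold.

1. Almost surely on the event that (6) holds on $F^+(D)$, we have $\varphi_0(x)=y$.
2. For every extractor $\varphi$, almost surely on the event that (6) fails on $F^-(D)$, we have $\varphi(x)\ne y$.

*Proof:* *Sufficiency:* Put $F=F^+(D)$, and choose $W$ with $C_F=WA_F$. The blocks of $C-WA$ indexed by $F$ vanish, and

$$y'-y=W(x'-x)+(C-WA)G(s'-s).$$

Consequently,

$$|y'-y|\le K\delta^{1-\varepsilon}\quad\text{for }s'\in V_{3\delta}\setminus U_{\delta,\varepsilon}. \tag{14}$$

By Lemma 2, this bound holds on more than half the mass of $V_{2\delta}$ when $\delta$ is small. Each coordinate of $\psi_\delta(x)$ is then within $K\delta^{1-\varepsilon}$ of that of $y$. Hence $\varphi_0(x)=y$.

*Necessity:* Consider a point $s$ with dimensions $d$ such that (6) fails on $F=F^-(d)$. Since $F$ is the smallest minimizer,

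$$r(S)+d(F\setminus S)>r(F)\quad\text{for all }S\subsetneq F.$$

In particular, $d_i>0$ for $i\in F$. Choose rationals $0<q_i<q_i'<d_i$ such that these inequalities remain true for $q$. Applying (7) to $A_F$ gives $b\in\mathcal P(A_F)$ with $b\le q$ and $b(F)=r(F)$. By (2), there is an integer $M$ such that each $s_i$, $i\in F$, lies in

$$L_i=\{u:\ \mu_i(B(u,t))\le Mt^{q_i'}\text{ for all }t>0\}.$$

The event in part 2 is therefore covered, up to a null set, by countably many events $\{s_i\in L_i,\ i\in F\}$, indexed by $(F,q,q',M)$. Condition on one of positive probability. The sources remain independent, and those in $F$ are of type (b), because $b_i<q_i'$. Lemma 3 applies to each such event, which proves part 2. ∎

For sources with densities, no exceptional gains are needed.

**Corollary 1:** Suppose that all sources have densities and $G$ is invertible. If (6) holds on $[n]$, then $y$ is a linear function of $x$. Otherwise, every extractor succeeds with probability zero.

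*Proof:* In the first case, $C=WA$. In the second, write each density as a countable mixture of bounded densities with bounded support, and apply Lemma 3 with $F=[n]$. ∎

For $T=1$ and $y=z_j$, the condition in Corollary 1 is $r([n])=r([n]\setminus\{j\})+1$, as in [1, Corollary 1]. If $C$ is a nonzero row supported on $S$ and $A_S=aC_S$ for a vector $a$, it is $r([n])=r(S^c)+1$, as in [1, Theorem 2].

We next show that neither set in Theorem 1 can be improved. Call $y$ *extractable* if, for almost every $G$, some extractor equals $y$ almost surely.

**Theorem 2:** Fix $A$, $C$, and $d\in[0,T]^n$. Consider all families of independent sources with $D=d$ almost surely, allowing a constant source when $d_i=0$.

1. The signal $y$ is extractable for every such family if and only if (6) holds on $F^+(d)$. Otherwise, there is a bounded family for which, for almost every $G$, every extractor succeeds with probability zero.
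2. The signal $y$ is extractable for at least one such family if and only if (6) holds on $F^-(d)$.

*Proof:* Theorem 1 gives sufficiency in part 1 and necessity in part 2. The other directions use the following sources.

Let $J$ be a set of positive integers, with counting function $J(k)=|J\cap[1,k]|$. Take $T$ independent coordinates of the form $\sum_{l\in J}\beta_l2^{-l}$, where the $\beta_l$ are independent fair bits. The support is covered by $2^{TJ(k)}$ cubes of side $2^{-k}$. A ball of radius $2^{-k}$ centered on the support has mass within constant factors of $2^{-TJ(k)}$. The local dimension is therefore $T\lim_kJ(k)/k$.

*Necessity in part 1:* Suppose that (6) fails on $F=F^+(d)$. Since $r(S)+d(F\setminus S)\ge r(F)$ for $S\subseteq F$, (7) gives $b\in\mathcal P(A_F)$ with $b_i\le d_i$ and $b(F)=r(F)$.

If $d_i=T$, let $s_i$ be uniform on a cube. If $d_i<T$, use the construction above with

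$$J(k)=kd_i/T+\sqrt k+O(1).$$

Such a set exists because the increments of $kd_i/T+\sqrt k$ eventually lie in $[0,1]$. This source has dimension $d_i$ and no atoms. For $i\in F$,

$$\mathbb E|s_i-s_i'|^{-b_i}\le K\sum_{k\ge0}2^{kd_i-TJ(k)}<\infty.$$

Lemma 3 gives the conclusion.

*Sufficiency in part 2:* Suppose that (6) holds on $F=F^-(d)$. Set $s_i=0$ if $d_i=0$. Otherwise, use $J(k)=kd_i/T-\sqrt k+O(1)$. Let $Q$ be the orthogonal projector whose kernel is the range of $A_F$. Since $F$ minimizes $h_d$,

$$\operatorname{rank}(QA_S)=r(F\cup S)-r(F)\ge d(S)\quad\text{for }S\subseteq F^c. \tag{15}$$

Fix $s$ in the support, a positive integer $M$, and a nonempty $S\subseteq F^c$ on which all $d_i>0$. Let $\Gamma$ consist of the points $s_S'$ in the support of these sources with $|s_i'-s_i|\ge1/M$ for every $i\in S$. It contains a net of mesh $K2^{-k}$ with at most $K2^{kd(S)-\sqrt k}$ points.

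Suppose that $\|G\|\le M$ and $QA_SG_S(s_S'-s_S)$ vanishes somewhere on $\Gamma$. Its norm is then at most $K2^{-k}$ at some net point. For random gains, Lemma 1 applied to a column basis of $QA_S$, together with (15), bounds the probability of this at each net point by $K2^{-kd(S)}$. The total probability is at most $K2^{-\sqrt k}$ for every $k$, and hence is zero.

Take the union over $M$ and $S$, and apply Fubini's theorem. For almost every $G$ and almost every $s$, every $s'$ in the support with $AGs'=x$ agrees with $s$ outside $F$. Condition (6) then gives $CGs'=y$. The conditional law of the sources given $x$ is carried by such points, so $\mathbb E[y\mid x]=y$ almost surely. ∎

Since Theorem 1 allows random dimensions, it also applies to long records of sparse signals.

**Corollary 2:** Fix vectors $a_i$ and scalars $c_i$, and let $A_i=a_i\otimes I_T$ and $C_i=c_iI_T$. Let $s_i$ consist of $T$ independent samples from a fixed scalar law whose local dimension exists almost surely and has mean $\bar d_i$. Compute $F^\pm(\bar d)$ and (6) from $[a_1,\dots,a_n]$ and $[c_1,\dots,c_n]$. There is $\gamma>0$ such that, for every $T$ and almost every $G$, the optimal probability of exact extraction is

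- at least $1-2ne^{-\gamma T}$ if (6) holds on $F^+(\bar d)$;
- at most $2ne^{-\gamma T}$ if (6) fails on $F^-(\bar d)$.

*Proof:* All ranks are multiplied by $T$. Using cubes in (2) shows that $D_i$ is a sum of $T$ independent variables in $[0,1]$ with mean $\bar d_i$. If $D/T$ is in a sufficiently small fixed neighborhood of $\bar d$, every minimizer for $D/T$ is a minimizer for $\bar d$. It therefore lies between $F^-(\bar d)$ and $F^+(\bar d)$. Hoeffding's inequality bounds the probability of leaving this neighborhood by $2ne^{-\gamma T}$. Apply Theorem 1. ∎

If a sample is drawn from a density with probability $p_i$ and is zero otherwise, then $\bar d_i=p_i$.

## IV. BLIND EXTRACTION

We now learn (4) from the observations. Consider instantaneous mixtures $A_i=a_i\otimes I_T$ of any rank. A model consists of the vectors $a_i$ and the laws of the $z_i$. For known $n$ and $R$, let $\Theta$ be the class of models with

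$$|a_i|=1,\quad |a_i\pm a_j|\ge1/R\ \ (i\ne j),\quad |z_i|\le R,\quad \mathbb Ez_i=0,\quad \mathbb E|z_i|^2\ge1/R.$$

The distance between two models is the sum of the Euclidean distances between their columns and the Wasserstein distances $W_1$ between their source laws. In this metric, $\Theta$ is compact.

*Step 1:* Form the empirical law of $N$ independent copies of $x$.

*Step 2:* From a finite $1/N$-net of $\Theta$, choose a model $\hat\theta_N$ whose law of $x$ is closest to the empirical law in $W_1$.

*Step 3:* Set $\delta_N=\alpha_N^{1/(m+3)}$, with $\alpha_N$ as in Lemma 4. For a new observation $x$ and each $j$, output $\hat z_j=\psi_{\delta_N}(x)$, computed under $\hat\theta_N$ with the $j$th source as the desired signal.

The identifiability argument in the next proof is classical; compare [5] and [6].

**Lemma 4:** There is a positive sequence $\alpha_N\to0$, depending only on $\Theta$, such that for every model in $\Theta$, with probability at least $1-\alpha_N$, the estimate $\hat\theta_N$ is within $\alpha_N$ of it up to order and signs.

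*Proof:* Suppose that two models give the same law of $x$. Choose unit vectors $v_1,\dots,v_k$ on the distinct lines spanned by their columns. Write the observations as $\sum_lv_l\otimes\zeta_l$ and $\sum_lv_l\otimes\zeta_l'$, using a zero source when a line is absent. For any $t\in\mathbb R^T$, equality of the cumulants $\kappa_p$ gives

$$\sum_l(\xi\cdot v_l)^p\big[\kappa_p(t\cdot\zeta_l)-\kappa_p(t\cdot\zeta_l')\big]=0\quad\text{for all }\xi.$$

For $p\ge k-1$, the $p$th powers of $k$ pairwise nonproportional linear forms are linearly independent. The moment generating functions of $t\cdot\zeta_l$ and $t\cdot\zeta_l'$ therefore differ by a factor $e^P$, where $P$ is a polynomial. Both functions are entire of order at most one, so $P$ has degree at most one. Normalization and the zero means give $P=0$.

Thus $\zeta_l$ and $\zeta_l'$ have the same law. Since no source in $\Theta$ is zero, the models agree up to order and signs.

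The Lipschitz map from models to laws of $x$ is consequently injective on the compact quotient of $\Theta$ by order and signs. Its inverse is uniformly continuous. All laws of $x$ are supported in one ball, so their empirical laws converge in expected $W_1$ distance uniformly over $\Theta$. The law selected in Step 2 differs from the true law by at most twice the empirical error plus $K/N$. The assertion follows. ∎

## V. STABILITY ANALYSIS

A linear extractor turns noise of size $\delta$ into an error of order $\delta$. The extractor (4) has error at most $\delta^{1-o(1)}$, even if the model is slightly inaccurate. For generic projections and recovery of the whole vector, Hölder exponents near one were obtained in [13] under an Assouad dimension hypothesis.

Call a random pair $(\hat x,\hat y)$ a *$\delta$-approximation* if it can be coupled with $s'$ so that

$$\Pr\big(|\hat x-x'|+|\hat y-y'|>\delta/2\big)\le\delta^{m+1}. \tag{16}$$

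The exact pair $(x',y')$ is an example.

**Theorem 3:** Under the assumptions of Theorem 1, the following holds for almost every $G$, almost surely on the event that (6) holds on $F^+(D)$. For every $\varepsilon\in(0,1)$, there is $\delta_0>0$, depending also on the model and on $s$, such that

$$\big|\operatorname{median}\big(\hat y\ \big|\ |\hat x-\xi|\le2\delta\big)-y\big|\le\delta^{1-\varepsilon}$$

for every $\delta<\delta_0$, every $\xi$ with $|\xi-x|\le\delta/2$, and every $\delta$-approximation.

*Proof:* Outside the exceptional event in (16), the conditioning event contains $V_\delta$ and is contained in $V_{3\delta}$. Since $\rho(D)\le m$, Lemma 2 shows that the exceptional event and $U_{\delta,\varepsilon/2}$ both have probability $o(\mu(V_\delta))$. These bounds do not depend on $\xi$ or on the approximation.

By (14), more than half the conditional mass therefore satisfies $|\hat y-y|\le K\delta^{1-\varepsilon/2}$ for small $\delta$. The median satisfies the same bound in each coordinate, which proves the theorem. ∎

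**Corollary 3:** Fix the vectors $a_i$ and independent sources with local dimensions. For almost every $G$ for which the model belongs to $\Theta$, Steps 1–3 satisfy, after matching order and signs,

$$\Pr\big(\text{(6) holds for }y=z_j\text{ on }F^+(D),\ \text{and }|\hat z_j-z_j|>\delta_N^{1-\varepsilon}\big)\to0$$

for every $j$ and every $\varepsilon\in(0,1)$.

*Proof:* On the event in Lemma 4, couple each estimated source optimally with the corresponding true source, independently over the sources. This gives $\mathbb E(|\hat x-x'|+|\hat y-y'|)\le K\alpha_N$. By Markov's inequality, the probability in (16) is at most $K\delta_N^{m+2}$. The estimated model is thus a $\delta_N$-approximation for large $N$. Apply Theorem 3, noting that $\delta_0>0$ almost surely on the stated event. ∎

## VI. ILLUSTRATIVE EXAMPLES

*Example 1:* Let $T=1$ and

$$A=\begin{bmatrix}1&0&1&0&1\\0&1&1&0&0\\0&0&0&1&1\end{bmatrix}.$$

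Appending two dependent rows makes this a singular square matrix. Deleting any column leaves the rank equal to three, so no source satisfies the condition of [1]. For almost all gains, Theorem 1 gives the following results.

| $d$ | $F^-$ | $F^+$ | Exactly extractable sources |
|---|---|---|---|
| $(1,0.3,0.3,0.3,0.3)$ | $\varnothing$ | $\{1\}$ | all five |
| $(1,1,1,0.4,0.4)$ | $\{1,2,3\}$ | $\{1,2,3\}$ | 4 and 5 |
| $(1,1,1,0.6,0.6)$ | $[5]$ | $[5]$ | none |

Each unlisted source is recovered with probability zero. In the second row, two sources are extracted although the total dimension, $3.8$, exceeds the rank.

Fractional dimensions arise from simple signals. Independent fair bits passed through a one-pole filter with pole $0<\lambda\le1/2$ have dimension $\log2/\log(1/\lambda)$. By Corollary 2, the table also describes long sparse records with activity probabilities $d_i$ and generic dictionaries, up to exponentially small probabilities.

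*Example 2:* The restriction to almost every $G$ is needed in both parts of Theorem 1. Take $T=1$, $A=[1,1]$, and unit gains. Two fair bits have $F^+=\varnothing$, but their sum does not determine them.

For the other direction, reserve the binary positions $k^3+1,\dots,k^3+k+1$ for each $k\ge2$. Let $s_2$ have zeros there. Let $s_1$ carry there a copy of its own first $k$ digits, followed by a zero. Fill all other positions of both sources with independent fair bits.

The reserved positions have density zero, so $D=(1,1)$ and (6) fails for $y=z_1$ on $F^-=\{1,2\}$. However, the two tails beyond the $k$th window sum to less than $2^{-k^3-k}$. Digits $k^3+1,\dots,k^3+k$ of $s_1+s_2$ are therefore the first $k$ digits of $s_1$. One scalar observation thus determines two sources of dimension one. In particular, part 2 of Theorem 1 cannot be deduced by comparing dimensions.

## VII. CONCLUDING REMARKS

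For any fixed mixing matrix, independent sources with local dimensions, and almost all gains, the linear rank condition extends to arbitrary extractors. It guarantees exact and stable extraction when it holds on the largest minimizer of (5). Extraction has probability zero when it fails on the smallest minimizer.

For dimensions between these two cases, Theorem 2 shows that both outcomes occur, so no sharper criterion can depend only on $A$, $C$, and $d$. Classifying individual source laws on this boundary is left open. Already for one planar source, it is related to a problem of Mattila discussed in [13, Remark 1.5]. The blind procedure is consistent under the stated assumptions, but no explicit sample bound or efficient implementation has been established here.
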